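# The Quantum Cost of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the cost of boosting on a quantum computer. Suppose that a weak learner uses $W$ examples to return a hypothesis of edge $\gamma$ from a class of VC dimension $d$. We show that error $\epsilon$ can be reached at cost $\tilde O\big(W/\gamma^2+\min\{W,d\}/(\gamma^3\sqrt\epsilon)\big)$. This improves on the best previous quantum bound, $\tilde O(W/(\gamma^4\sqrt\epsilon))$, by a factor of at least $1/\gamma$. We prove a matching lower bound for all black-box quantum boosters whenever $\gamma^2W$ and $d$ are at least logarithmic.

## 1 Introduction

A boosting algorithm alternates between calling a weak learner and preparing reweighted examples for the next call. The first task is well understood: $\Theta(\gamma^{-2}\log(1/\epsilon))$ calls turn edge $\gamma$ into error $\epsilon$ [1, 2]. The second task is often the more expensive one, since the weight of an example depends on every hypothesis received so far. There are two ways to organize it.

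The first is to store the weights. AdaBoost [2] keeps one weight for each of the $\tilde O(d/(\gamma^2\epsilon))$ examples needed for generalization, and updates all of them in every round. If a call to the weak learner costs $W$, the total is $\tilde O(W/\gamma^2+d/(\gamma^4\epsilon))$.

The second is to recompute a weight whenever it is needed, which suits quantum algorithms because it can be done in superposition. For constant $\epsilon$, Arunachalam and Maity [3] obtained cost $\tilde O(W^{3/2}\sqrt d/\gamma^{11})$. Izdebski and de Wolf [4] reduced this to $\tilde O(W/\gamma^4+\sqrt d/\gamma^5)$ using SmoothBoost [5]. The best bound we know of is $\tilde O(W/(\gamma^4\sqrt\epsilon))$, due to Abbas, Chen, Nguyen and de Wolf [6]. They apply the approximate Bregman projections of [7] only once every $1/\gamma$ rounds.

None of these bounds improves on the classical factor $\gamma^{-4}$. Can a quantum booster do so? Must the speedup in $\epsilon$ be paid for with a larger multiple of $W$? And where does the improvement end?

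### 1.1 Our Results

We answer all three questions. In the model of Section 2, the cost of quantum boosting is

$$\tilde\Theta\left(\frac W{\gamma^2}+\frac{\min\{W,d\}}{\gamma^3\sqrt\epsilon}\right).\tag{1}$$

The upper bound comes from two algorithms, each making $O(\gamma^{-2}\log(1/\epsilon))$ calls.

(I) The first stores no weights and costs $\tilde O(W/(\gamma^3\sqrt\epsilon))$. It writes the square root of a weight into an amplitude without computing the weight. Van Apeldoorn and Gilyén [8] used this device for Gibbs sampling in zero-sum games (see also [9]). We implement it with Chebyshev expansions as in [10].

(II) The second stores noisy weights and costs $\tilde O(W/\gamma^2+d/(\gamma^3\sqrt\epsilon))$. It follows an example through $1/\gamma^2$ rounds with only $\tilde O(1/\gamma)$ evaluations. The resulting weights are wrong by constant factors, far more than the edge. We show that their errors can be given a fixed distribution, and that a VC class cannot exploit such errors. Noisy partial sums on a binary tree are familiar from differential privacy [11, 12], as is the addition of dummy noise to equalize distributions [13].

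Finally, we prove the lower bound in (1) for small $\gamma$ and $\epsilon$, provided that $\gamma^2W$ and $d$ are at least logarithmic. The hard weak learner combines independent biased hypotheses [1] with overfitting on $d/\gamma^2$ points [14]. It remembers earlier calls in general, and is memoryless when $W\ge d/\gamma^2$.

## 2 Preliminaries

Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a training set with $y_i\in\{-1,+1\}$, and let $\mathcal H$ be a class of $\pm1$-valued functions of VC dimension at most $d\ge1$. The *edge* of a function $h$ with values in $[-1,1]$ under a distribution $D$ on $S$ is $\sum_iD_iy_ih(x_i)$. A *quantum example* is the state $|D\rangle=\sum_i\sqrt{D_i}\,|x_i,y_i\rangle$. We take the $x_i$ to be distinct and stored in sorted order, so that $|i\rangle$ and $|x_i,y_i\rangle$ are interchangeable. Throughout, $0<\gamma,\epsilon\le1/2$.

**Definition 1 (Weak learner).** *A $(\gamma,W,\delta)$-weak learner is a black box that consumes $W$ quantum registers and returns the classical name of some $h\in\mathcal H$. If the registers hold $W$ copies of $|D\rangle$, then $h$ has edge at least $\gamma$ under $D$ with probability at least $1-\delta$, whatever happened earlier. It is* memoryless *if it keeps no state between calls.*

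A classical weak learner is the special case that begins by measuring its input.

**Definition 2 (Booster & cost).** *A booster is a quantum algorithm that knows $\gamma,W,d,\epsilon$ and $m$. It pays $W$ for a call to the weak learner. It pays one unit for a gate, for a query to $S$, for an access to classical-write, quantum-read memory, and for an evaluation*

$$|t,x,b\rangle\mapsto|t,x,b\cdot h_t(x)\rangle,\qquad b\in\{-1,+1\},$$

*where $h_1,h_2,\dots$ are the hypotheses received so far. It outputs a classical rule that predicts a label from $x,h_1(x),h_2(x),\dots$. It succeeds if this rule errs on at most an $\epsilon$ fraction of $S$.*

The index $t$ may be in superposition, and our algorithms use this. It is available whenever the names of the hypotheses are kept in memory and one circuit evaluates a hypothesis from its name.

The notation $\tilde O$ hides polylogarithmic factors in $m,W,d,1/\gamma,1/\epsilon$ and the cost of handling one word. We write $\xi$ for a sufficiently small inverse polynomial in these parameters. Subroutines are run with precision and failure probability $\xi$, at a cost polylogarithmic in $1/\xi$.

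**Lemma 1 (Amplitude amplification & estimation)** [15]**.** *Suppose that a circuit raises a flag with probability $q$. With failure probability $\xi$:*

*(a) if $q\ge p$, then $\tilde O(p^{-1/2})$ uses of the circuit and its inverse produce its output state conditioned on the flag;*

*(b) $\tilde O(p^{-1/2})$ uses distinguish $q\le p$ from $q\ge1.5p$;*

*(c) for $K\ge1$, $\tilde O(K)$ uses estimate $q$ within $1/K$.*

Our weights are derived from $\phi(u)=\ln(1+e^u)$ and $\sigma(u)=\phi'(u)=1/(1+e^{-u})$.

**Lemma 2.** *(a) For all real $u,v$, we have $\phi(u+v)-\phi(u)\le\sigma(u)(e^v-1)$.*

*(b) Let $\psi(u)\ge\max\{0,u\}$ for all $u$, and let $s$ be a random variable. If $\frac1\epsilon\mathbb E\,\psi(\theta-s)-\theta<-r$ for some $\theta$, then $\Pr[s\le r]<\epsilon$.*

Part (a) holds because its left side equals $\ln(1+\sigma(u)(e^v-1))$. For (b), if $\Pr[s\le r]\ge\epsilon$, then the expression is at least $\max\{0,\theta-r\}-\theta\ge-r$.

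A *move of length at most $K$* is a pair $M=(\theta,F)$ with $\theta\ge0$ and $F=\sum_tc_th_t$, where $h_t\in\mathcal H$, $c_t\ge0$ and $\theta+\sum_tc_t\le K$. Its *displacement* at an example is $v_M(x,y)=\theta-yF(x)$.

**Lemma 3.** *Let $(x_k,y_k,\psi_k)$, $1\le k\le n$, be independent random triples, where each $\psi_k$ is 1-Lipschitz and $\psi_k(0)=0$. With probability $1-\xi$, every move $M$ of length at most $K$ satisfies*

$$\frac1n\sum_k\mathbb E\,\psi_k(v_M(x_k,y_k))\le\frac1n\sum_k\psi_k(v_M(x_k,y_k))+K\rho,\qquad\rho=O\Big(\sqrt{\tfrac{d+\ln(1/\xi)}n}\Big).$$

Proofs that are not given in the main text appear in the Supplement.

## 3 Quantum Boosting Framework

Both algorithms build on the following booster, which also accepts $[-1,1]$-valued hypotheses. It keeps weights in the unit cube and normalizes them only when examples are drawn. The update is lazy in the sense of mirror descent: a weight depends on the past only through the cumulative margin and a common threshold. Lazy boosters with bounded weights are analyzed in [16, 17]. The threshold enters our potential as it does in the formula for conditional value at risk [18].

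> **Algorithm 1: Threshold boosting**
>
> **Input:** $\gamma,\epsilon$. Set $\eta=\gamma/2$, $T=\lceil16(2+\ln\frac1\epsilon)/\gamma^2\rceil$, $F=0$, $\theta=\ln\epsilon$.
>
> **For** $t=1,\dots,T$ **do**
>
> (a) Define $w_i=\sigma(\theta-y_iF(x_i))$ and $\mu=\frac1m\sum_iw_i$.
>
> (b) Run a test that answers *low* only if $\mu\le\epsilon/2$, and *high* only if $\mu\ge\epsilon/4$.
>
> (c) If *low*, set $\theta\leftarrow\theta+\eta$.
>
> (d) If *high*, obtain $h$ with edge at least $\gamma$ under $D_i\propto w_i$, and set $F\leftarrow F+\eta h$.
>
> **Output:** $\operatorname{sign}(F)$.

**Theorem 1.** *The output of Algorithm 1 errs on less than an $\epsilon$ fraction of $S$.*

*Proof*: Consider

$$\Psi=\frac1{\epsilon m}\sum_i\phi(\theta-y_iF(x_i))-\theta .$$

Initially $\Psi\le1+\ln(1/\epsilon)$. By Lemma 2(a) and $\eta\le1/2$, step (c) changes $\Psi$ by at most

$$\tfrac12(e^\eta-1)-\eta\le-\eta/3\le-\gamma^2/16 .$$

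Since $e^v\le1+v+v^2$ for $|v|\le1$, a hypothesis of edge at least $\gamma$ satisfies

$$\sum_iD_ie^{-\eta y_ih(x_i)}\le1-\eta\gamma+\eta^2=1-\gamma^2/4.\tag{2}$$

Hence step (d) changes $\Psi$ by at most $-(\mu/\epsilon)\gamma^2/4\le-\gamma^2/16$. After $T$ steps $\Psi<0$, and Lemma 2(b) applies with $r=0$. ∎

**Observations:** Two features of Algorithm 1 matter below. First, the mean weight is needed only up to a constant factor, and it is $\Omega(\epsilon)$ whenever examples are drawn. Second, $\sqrt{w_i}$ is a smooth function of the *average* of the numbers $y_ih_t(x_i)$. Its slope is $O(\eta T)=\tilde O(1/\gamma)$, although the average has $\tilde O(1/\gamma^2)$ terms.

### 3.1 Boosting Without Stored Weights

Let $z_i$ denote the average of $y_ih_t(x_i)$ over a range of consecutive hypotheses.

**Lemma 4.** *Let $K\ge1$. Let $g(z)=\sqrt{\sigma(a+bz)}$ with $|b|\le K$, or let $g(z)=e^{-(1+bz)/2}$ with $0\le b\le1$. At cost $\tilde O(K)$ one can construct and apply a circuit*

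$$|i\rangle|0\rangle\mapsto|i\rangle\big(\Lambda^{-1}\tilde g_i|0\rangle+|\perp_i\rangle\big),\qquad|\tilde g_i-g(z_i)|\le\xi,$$

*where $|\perp_i\rangle$ is orthogonal to $|0\rangle$, and $\Lambda=\tilde O(1)$ depends only on $K$ and $\xi$.*

We regard the all-zero state of the second register as the flag. No workspace is left behind on this branch, so the circuit yields coherent quantum examples.

**Theorem 2.** *Algorithm 1 can be run at cost $\tilde O(W/(\gamma^3\sqrt\epsilon))$. It makes at most $N=O(\gamma^{-2}\log(1/\epsilon))$ calls and succeeds with probability at least $0.99-N\delta$.*

*Proof*: If $t$ hypotheses have been received, then $w_i=\sigma(\theta-\eta tz_i)$. Apply Lemma 4 with $K=\eta T$ to the uniform superposition over $i$. Up to the working precision, the flag has probability $\mu/\Lambda^2$, and the flagged state is $|D\rangle$.

By Lemma 1, the test in step (b) and each copy of $|D\rangle$ in step (d) cost $\tilde O(K/\sqrt\epsilon)$. The total is $\tilde O(TWK/\sqrt\epsilon)$. For small enough $\xi$, the errors in the prepared states and the failures of Lemma 1 change the success probability by at most $0.01$. ∎

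### 3.2 Boosting With Noisy Stored Weights

When $W$ exceeds $d$, it pays to draw a pool of $n=\tilde O(d/\gamma^2)$ examples and store their weights. Exact weights would cost $n/\gamma^2$ evaluations. Amplitude estimation is cheaper, but an uncontrolled bias in its errors could cancel the edge. The next lemma makes the distribution of the error independent of the estimated quantity. A *logistic* variable has density $\sigma(u)\sigma(-u)$; it is symmetric and has variance $\pi^2/3$.

**Lemma 5.** *Given an index $i$, a number $K\ge1$ and $|b|\le K$, one can sample $bz_i+\zeta$ with $\zeta$ logistic at cost $\tilde O(K)$, up to total variation $\xi$ and rounding.*

Fix a pool $(x_k,y_k)$, $1\le k\le n$, in which repetitions are allowed. Put $\eta=\gamma/2$, $B=\lfloor1/\gamma\rfloor$ and $T_j=2^jB$. Let $J$ be the least integer with $T_J\ge400/\gamma^2$. We write $\mathbf v_M\in\mathbb R^n$ for the displacements of a move $M$ on the pool. The following procedure returns a move of length at most $\eta T_j$.

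> **Algorithm 2: $\mathrm{Run}_j(\mathbf a)$, for stored offsets $\mathbf a\in\mathbb R^n$**
>
> **If** $j=0$:
>
> (a) If $\frac1n\sum_k\sigma(a_k)<1/16$, return $(\eta B,0)$.
>
> (b) Otherwise set $F=0$. Repeat $B$ times: call the weak learner on $D_k\propto\sigma(a_k)e^{-y_kF(x_k)}$, and add $\eta h$ to $F$. Return $(0,F)$.
>
> **If** $j\ge1$, with $\boldsymbol\zeta',\boldsymbol\zeta''$ denoting fresh vectors of independent logistic variables:
>
> (c) Let $M'=\mathrm{Run}_{j-1}(\mathbf a+\boldsymbol\zeta'/\sqrt J)$.
>
> (d) Use Lemma 5 in each coordinate to sample $\mathbf a''=\mathbf a+\mathbf v_{M'}+\boldsymbol\zeta''/\sqrt J$.
>
> (e) Let $M''=\mathrm{Run}_{j-1}(\mathbf a'')$, and return $M'+M''$.

Step (b) makes about $1/\gamma$ multiplicative updates between two adjustments of the weights, as in [6]. The vector $\mathbf v_{M'}$ in step (d) is never computed.

**Lemma 6.** *Draw a pool of suitable size $n=\tilde O(d/\gamma^2)$ independently from a distribution $D$ on $S$, and let $(\theta,F)=\mathrm{Run}_J(\mathbf 0)$. This costs $\tilde O(W/\gamma^2+d/\gamma^3)$, apart from drawing the pool. Except with probability $T_J\delta+\xi$, the function $H=\max\{-1,\min\{1,F\}\}$ has edge at least $3/4$ under $D$.*

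The weak learner can correlate its answers with the stored noise. However, a noise vector used for $t$ rounds faces only a move of length $\eta t$. By Lemma 3, the total loss on one level of the recursion is therefore $\tilde O(\eta T_J\sqrt{d/n})$, whereas the total progress is $\Omega(\gamma^2T_J)$.

Using Lemma 6 as the weak learner of Algorithm 1, now with constant edge, gives the second upper bound.

**Theorem 3.** *There is a booster of cost $\tilde O(W/\gamma^2+d/(\gamma^3\sqrt\epsilon))$ that makes at most $N=O(\gamma^{-2}\log(1/\epsilon))$ calls and succeeds with probability at least $0.99-N\delta$.*

In both theorems the output is described by at most $N$ members of $\mathcal H$ and $O(N)$ bits. The usual VC bound therefore turns training error $\epsilon$ into population error $O(\epsilon)$ on a random sample of size $\tilde O(d/(\gamma^2\epsilon))$.

### 3.3 Lower Bound

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $\gamma\le1/100$, $\epsilon\le1/6000$, $\delta\in(0,1)$ and $L=\lceil C\ln(W/(\gamma\epsilon\delta))\rceil$. Suppose that $W\ge L/\gamma^2$, $d\ge8000L$ and $m\ge400W^2/(\gamma^6\epsilon^3)$. A booster that succeeds with probability $2/3$ for every $S$, every $\mathcal H$ and every $(\gamma,W,\delta)$-weak learner has worst-case cost at least*

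$$c\left(\frac W{\gamma^2}+\frac{\min\{W,d\}}{L\gamma^3\sqrt\epsilon}\right).$$

*If $W\ge d/\gamma^2$, this holds even when only memoryless weak learners are allowed.*

The proof charges nothing for gates or memory. It hides a set of *hard* examples of density $\Theta(\epsilon)$. The weak learner helps on unseen hard examples only when its sample contains many new ones, and the booster needs such help $\Omega(1/\gamma^2)$ times. As a result, it must find $\Omega(\min\{W,d\}/\gamma^2)$ hard examples. The next lemma shows that each costs $\Omega(1/(\gamma\sqrt\epsilon))$ queries, even if they are searched for together.

**Lemma 7.** *Let each index $i\le m$ be hard independently with probability $p\le1/300$. Given these choices, let $z_{ij}$ be independent signs, with mean $0$ if $i$ is hard and mean $\beta\in[0,1/2]$ otherwise. Suppose that a quantum algorithm makes $q$ queries to the finite array $(z_{ij})$ and outputs a set of at most $k$ indices. Then this set contains at least $k/40$ hard indices with probability at most*

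$$\exp\big(-k/70+80\beta\sqrt p\,q\big).$$

Its proof uses a multiplicative adversary potential [19] on a purified input, as in recording arguments for finding many marked items [20]. The description of random strings by state preparation is related to [21].

## 4 Conclusion and Discussion

Theorems 2–4 give the cost of quantum boosting up to logarithmic factors. The first term in (1) pays for the calls to the weak learner. The second pays for finding $\min\{W,d\}/\gamma^2$ hard examples, with $1/\sqrt\epsilon$ search steps per example and $1/\gamma$ evaluations per step.

Some variants remain open. Our lower bound does not cover $W\ll\gamma^{-2}$, and for $W\ll d/\gamma^2$ it uses a weak learner with memory. Theorem 2 outputs a plain majority vote, while Theorem 3 outputs a vote of clipped votes; we do not know whether the second layer is necessary. Finally, both algorithms evaluate different hypotheses in superposition. It would be interesting to know whether the factor $\gamma^{-4}$ is unavoidable without this ability.

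## Supplement

### Proof of Lemma 3

We use standard tools from [22]. Consider the supremum over $M$ of the difference between the two averages. Since $|v_M|\le K$, changing one triple changes it by at most $2K/n$. By the bounded differences inequality, it exceeds its mean by more than $K\sqrt{2\ln(1/\xi)/n}$ with probability at most $\xi$.

Symmetrization and coordinatewise contraction bound the mean by

$$2\,\mathbb E\sup_M\frac1n\sum_kr_kv_M(x_k,y_k),$$

where the $r_k$ are independent uniform signs. Each $v_M/K$ lies in the convex hull of the functions $0$, $1$ and $-yh(x)$, $h\in\mathcal H$. The Rademacher complexity of this family is $O(\sqrt{d/n})$. ∎

### Proof of Lemma 4

Expand $G(\omega)=g(\cos\omega)=\sum_{j\ge0}c_j\cos j\omega$. On $[0,\pi]$, the function $G$ is monotone with values in $[0,1]$. Thus $|c_0|\le1$, and integration by parts gives $|c_j|\le2/(\pi j)$ for $j\ge1$.

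Next, $G$ is analytic and bounded by $2$ on the strip $|\operatorname{Im}\omega|\le1/K$. For the first choice of $g$, the number $u=a+b\cos\omega$ has $|\operatorname{Im}u|\le K\sinh(1/K)<\pi/2$, so $\operatorname{Re}(1+e^{-u})\ge1$. For the second choice, $|G|\le e^{(\cosh1-1)/2}<2$. Shifting the contour gives $|c_j|\le4e^{-j/K}$.

We may therefore truncate the series at degree $n_0=O(K\log(K/\xi))$. A discrete cosine transform computes the coefficients to the required precision in time $\tilde O(K)$, since the same decay bounds the aliasing error. Put $\Lambda=1+\sum_{j=1}^{n_0}1/j$, which is at least $\sum_{j\le n_0}|c_j|$.

Let $|u\rangle$ be the uniform superposition over the given range of $t$. Put $U=2|u\rangle\langle u|-I$ and $Z_i|t\rangle=y_ih_t(x_i)|t\rangle$. Both are reflections of cost $\tilde O(1)$, and $\langle u|Z_i|u\rangle=z_i$. Their product rotates a plane containing $|u\rangle$ by the angle $\arccos z_i$. Hence

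$$\langle u|(UZ_i)^j|u\rangle=\cos(j\arccos z_i).$$

Prepare $|u\rangle$, together with a register that has amplitude $\sqrt{|c_j|/\Lambda}$ on each $j\le n_0$ and the remaining amplitude on a dummy value. Controlled on $j$, apply $\operatorname{sign}(c_j)(UZ_i)^j$; this takes $n_0$ controlled steps. Controlled on the dummy value, flip an extra qubit. Then undo both preparations. The all-zero state has amplitude $\Lambda^{-1}\sum_{j\le n_0}c_j\cos(j\arccos z_i)$, as required. ∎

### Proof of Lemma 5

Write $s=bz_i$. Lemma 1(c) gives $\hat s$ with $|\hat s-s|\le1$ at cost $\tilde O(K)$. Put $\ell=1+\ln(4/\xi)$, and draw $v$ uniformly from $[\hat s-\ell,\hat s+\ell]$. Run Lemma 4 on $|i\rangle$ once with $g(z)=\sqrt{\sigma(v-bz)}$ and once with $g(z)=\sqrt{\sigma(bz-v)}$. Accept $v$ if both flags are raised.

The acceptance probability is $\Lambda^{-4}\sigma(v-s)\sigma(s-v)$, and $\Lambda$ does not depend on $v$. For an accepted $v$, the difference $v-s$ is therefore a logistic variable conditioned on an interval that contains $[1-\ell,\ell-1]$. The omitted mass is at most $\xi/2$.

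A trial succeeds with probability $\Omega(1/(\ell\Lambda^4))$, so $\tilde O(1)$ trials suffice. Running the subroutines with polynomially higher precision keeps the remaining error below $\xi/2$. ∎

### Proof of Lemma 6

Define $\phi_0=\phi$ and $\phi_j(u)=\mathbb E\,\phi_{j-1}(u+\zeta/\sqrt J)$, with $\zeta$ logistic. Each $\phi_j$ is 1-Lipschitz, and $\phi_j(u)\ge\max\{0,u\}$ by Jensen's inequality. Since $\phi(u)\le\ln2+\max\{0,u\}$, we also have $\phi_J(0)\le\ln2+\pi/(2\sqrt3)<2$. For a move $M=(\theta,F)$, put

$$\Delta_j(\mathbf a;M)=\frac8n\sum_k\big[\phi_j(a_k+v_M(x_k,y_k))-\phi_j(a_k)\big]-\theta .$$

Choose $n=\tilde O(d/\gamma^2)$ so that $\rho\le\gamma/(80(J+1))$ in Lemma 3. Assume that all calls and all applications of Lemma 3 below succeed. We show by induction that every invocation $M=\mathrm{Run}_j(\mathbf a)$ satisfies

$$\Delta_j(\mathbf a;M)\le T_j\big(-\gamma^2/10+4j\gamma\rho\big).\tag{3}$$

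Let $j=0$ and $\mu=\frac1n\sum_k\sigma(a_k)$. In step (a) we have $8\mu<1/2$ and $\eta B\le1/2$. Lemma 2(a) gives

$$\Delta_0\le\tfrac12(e^{\eta B}-1)-\eta B\le-\eta B/3\le-\gamma^2B/10 .$$

In step (b), each call multiplies $\sum_k\sigma(a_k)e^{-y_kF(x_k)}$ by at most $1-\gamma^2/4$, by (2). Since $8\mu\ge1/2$ and $\gamma^2B\le1$, Lemma 2(a) gives

$$\Delta_0\le8\mu\big((1-\gamma^2/4)^B-1\big)\le-\gamma^2B/10 .$$

Now let $j\ge1$. By definition,

$$\Delta_j(\mathbf a;M'+M'')=\Delta_j(\mathbf a;M')+\Delta_j(\mathbf a+\mathbf v_{M'};M'').\tag{4}$$

Each recursive invocation receives offsets $\mathbf b+\boldsymbol\zeta/\sqrt J$, where $\mathbf b$ is $\mathbf a$ or $\mathbf a+\mathbf v_{M'}$. Condition on everything before $\boldsymbol\zeta$ is drawn; this fixes $\mathbf b$ and the pool. Apply Lemma 3 with

$$\psi_k(v)=\phi_{j-1}(b_k+\zeta_k/\sqrt J+v)-\phi_{j-1}(b_k+\zeta_k/\sqrt J).$$

Since $\mathbb E\,\psi_k(v)=\phi_j(b_k+v)-\phi_j(b_k)$, we obtain

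$$\Delta_j(\mathbf b;M)\le\Delta_{j-1}(\mathbf b+\boldsymbol\zeta/\sqrt J;M)+4\gamma T_{j-1}\rho$$

for all moves $M$ of length at most $\eta T_{j-1}$ simultaneously. This includes the move actually returned, however it depends on $\boldsymbol\zeta$. Substituting into (4) proves (3).

Apply Lemma 3 once more, to the random pool and the fixed function $\psi_k(v)=\phi_J(v)-\phi_J(0)$. Together with (3), it gives

$$8\,\mathbb E_D\,\phi_J(\theta-yF(x))-\theta\le16+T_J\big(-\gamma^2/10+4(J+1)\gamma\rho\big)\le16-\gamma^2T_J/20\le-4 .$$

Rounding the offsets adds $O(\xi)$ per invocation, so the left side remains below $-1$. By Lemma 2(b), $\Pr_D[yF(x)\le1]<1/8$. Hence $H$ has edge at least $3/4$. A union bound, with the subroutines run at polynomially smaller failure probability, gives the stated confidence.

It remains to bound the cost. We have $T_J<800/\gamma^2$ and $2^J=O(1/\gamma)$. Level $j\ge1$ has $2^{J-j}$ invocations. Each applies Lemma 5 to the $n$ numbers $-\sqrt J\,y_kF'(x_k)$, where $M'=(\theta',F')$, with $K=\tilde O(2^j)$. These levels cost $\tilde O(n/\gamma)$ in total.

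At the start of step (b), merge repeated examples and store the weights $\sigma(a_k)$ in a tree of partial sums. This costs $\tilde O(n)$, after which the corresponding quantum example can be prepared at cost $\tilde O(1)$ [23]. Since $\eta B\le1$, Lemma 4 with $K=1$ multiplies its amplitudes by $\Lambda^{-1}e^{-(1+yF(x))/2}$. The flag has probability $\Omega(\Lambda^{-2})$, so each copy of the required state costs $\tilde O(1)$. Level $0$ therefore costs $\tilde O(2^J(n+BW))=\tilde O(n/\gamma+W/\gamma^2)$. ∎

### Proof of Theorem 3

Run Algorithm 1 with edge parameter $1/2$, so that it has $T=O(\log(1/\epsilon))$ steps. Its hypotheses will be the clipped sums $H_r$ supplied by Lemma 6. The coefficients of each underlying sum $F_r$ add up to $O(1/\gamma)$.

Consider the following procedure. Choose $i$ uniformly, and estimate each $F_r(x_i)$ within $0.01/T$ by Lemma 1(c). Compute the weight of Algorithm 1 from these estimates, and raise a flag with that probability. With measurements deferred, this is a circuit of cost $\tilde O(1/\gamma)$.

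Both clipping and $\ln\sigma$ are 1-Lipschitz. Hence the probability $w_i'$ of the flag given $i$ satisfies $|w_i'-w_i|\le0.011w_i+\xi$. The overall probability of the flag is at most $0.26\epsilon$ if $\mu<\epsilon/4$, and at least $0.49\epsilon$ if $\mu>\epsilon/2$. Thus Lemma 1(b) implements the test.

If the answer is *high*, Lemma 1(a) followed by a measurement gives independent samples from $D_i'\propto w_i'$, at cost $\tilde O(1/(\gamma\sqrt\epsilon))$ each. Moreover, $\|D'-D\|_1\le0.04$. Draw a pool from $D'$ and apply Lemma 6. The resulting hypothesis has edge at least $3/4-0.04>1/2$ under $D$, so Theorem 1 applies.

Each of the $T$ steps makes fewer than $800/\gamma^2$ calls and costs $\tilde O(W/\gamma^2+d/(\gamma^3\sqrt\epsilon))$. A union bound completes the proof. ∎

### Proof of Lemma 7

Defer all measurements and purify the input. Each index $i$ has a qubit $b_i$ in the state $|e\rangle=\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$, where $1$ means hard. Each entry $z_{ij}$ has a qubit in the state $V_{b_i}|0\rangle$. Here $V_1$ and $V_0$ are the plane rotations by $\pi/4$ and $\frac12\arccos\beta$, so $\|V_1-V_0\|\le\beta$.

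Change basis by undoing these controlled rotations. This does not affect a measurement of the $b_i$. The input registers now start in the state $|e\rangle^{\otimes m}|0\cdots0\rangle$. With $\Pi=|1\rangle\langle1|$ acting on $b_i$, a query at $(i,j)$ becomes

$$U=I\otimes U_0+\Pi\otimes(U_1-U_0),\qquad U_b=V_b^\dagger\,\mathrm{CNOT}\,V_b ,$$

where $U_b$ acts on the entry qubit and the answer qubit. Note that $\|U_1-U_0\|\le2\beta$.

Let $\Gamma=|e\rangle\langle e|+20(I-|e\rangle\langle e|)$. In the eigenbasis of $\Gamma$, the off-diagonal entries of $\Pi$ have modulus at most $\sqrt p$. Therefore $\|\Gamma\Pi\Gamma^{-1}-\Pi\|\le20\sqrt p$, and

$$\|\Gamma U\Gamma^{-1}\|\le1+40\beta\sqrt p .$$

A query in superposition is a direct sum of such operators, and all other operations commute with $\Gamma^{\otimes m}$. The final state $\psi$ thus satisfies $\|\Gamma^{\otimes m}\psi\|^2\le e^{80\beta\sqrt p\,q}$.

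Bounding the operator norm by the Frobenius norm gives

$$\|2^\Pi\Gamma^{-1}\|^2\le1+3p+4/400\le1.02 .$$

Let $\psi_P$ be the component of $\psi$ on which the output is $P$, and let $X$ be the number of hard indices in the output. Since $\|\Gamma^{-1}\|\le1$ and $|P|\le k$,

$$\mathbb E\,4^X=\sum_P\Big\|\prod_{i\in P}2^{\Pi_i}\,\psi_P\Big\|^2\le1.02^k\sum_P\|\Gamma^{\otimes m}\psi_P\|^2\le e^{0.02k+80\beta\sqrt p\,q}.$$

The claim follows from Markov's inequality and $(\ln4)/40-0.02>1/70$. ∎

### Proof of Theorem 4

Set

$$p=20\epsilon,\qquad\beta=6\gamma,\qquad R=\Big\lfloor\frac1{4000\gamma^2}\Big\rfloor,\qquad k_0=R\min\{W,d\},$$

$$s=\min\{W,k_0\},\qquad R'=\lfloor k_0/s\rfloor,\qquad k=R's .$$

The assumptions give $s\ge L/\gamma^2$, $1\le R'\le R$ and $k_0/2\le k\le Rd$. Suppose, for a contradiction, that a booster has worst-case cost

$$Q<\max\Big\{RW,\ \frac k{12000L\beta\sqrt p}\Big\}.\tag{5}$$

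The right side is at least the bound in the theorem for small $c$. It is at most $Q_0=W/(\gamma^3\sqrt\epsilon)$.

**The instance.** Let $x_i=i$. The labels are independent uniform signs, and each $i$ is independently hard with probability $p$, and *easy* otherwise. Given these choices, draw $\lceil100Q_0^2\rceil$ independent *batches*. With $d'=\lfloor d/2\rfloor$, a batch consists of the following independent objects.

- **Type A:** $\lceil L/\gamma\rceil$ pairs of uniformly random maps $g:[m]\to[d']$ and $\chi:[m]\to\{\pm1\}$. A pair defines the hypotheses $h(i)=\chi(i)\kappa_{g(i)}$, for $\kappa\in\{\pm1\}^{d'}$.
- **Type B:** $L$ hypotheses for which the signs $y_ih(i)$ are independent, with mean $\beta$ on easy points and mean $0$ on hard points.
- **Type C:** $L$ hypotheses for which the signs $y_ih(i)$ are independent, with mean $\beta$ on all points.

Let $\mathcal H$ contain all these hypotheses and the target $i\mapsto y_i$. Then $\log_2|\mathcal H|\le d/2+O(\log(Q_0L/\gamma))\le d$ for large $C$, so the VC dimension is at most $d$. The whole instance is a table of $m$ independent, identically distributed rows, one for each point.

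**The weak learner.** It keeps a set $P$, initially empty, and answers a call as follows.

1. Measure the first $s$ registers. Assign each of the $s$ entries, by a fair coin, to a fitting part or a validation part. If fewer than $s/4$ go to validation, return the target.
2. Let $P'$ be the union of $P$ and the points of the fitting part. Choose a batch uniformly at random. For each of its pairs $(g,\chi)$, form one candidate by taking $\kappa_a$ to be the sign of $\sum_{i\in P':g(i)=a}\chi(i)y_i$, with ties broken as $+1$.
3. Examine the candidates of types A, B and C in this order. Return the first with edge at least $2\gamma$ under the empirical distribution $\hat D$ of the validation part. If there is none, return the target.
4. On each of the first $R'-1$ answers of type C, add all sampled points to $P$.

If $W\ge d/\gamma^2$, then $R'=1$, and this procedure is memoryless.

It is a valid weak learner for *every* table. Indeed, on copies of $|D\rangle$, the validation entries are independent draws from $D$ and are independent of the candidates. By Hoeffding's inequality, a candidate of true edge below $\gamma$ is returned with probability at most $(3L/\gamma)e^{-\gamma^2s/8}\le\delta$. The booster must therefore succeed with probability at least $2/3$ on the random instance.

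**One call.** Draw the batch indices of all calls in advance. They are distinct with probability at least $0.99$, and we condition on this. Given the labels and the hard set, the batch used in a call is then independent of the history and of the measured sample, whatever states the booster supplies. Fix the labels, the hard set, the history and the sample.

We first record an elementary fact. Let $X$ be a nonzero weighted sum of independent centered signs whose original means lie in $[0,1/2]$. Then $\mathbb EX^4\le3(\mathbb EX^2)^2$, so Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$. Since $\frac12\mathbb E|X|\le(\mathbb EX^2\Pr[X>0])^{1/2}$, we get $\Pr[X>0]\ge1/12$.

Consequently, some candidate of type C passes, except with probability $e^{-L/12}$. The same holds for type B if $\hat D$ gives mass at least $1/3$ to easy points, because the expected empirical edge is then at least $\beta/3=2\gamma$.

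Now suppose that fewer than $R'$ answers of type C have been given, so that $|P'|\le k\le Rd$. Consider a candidate $h$ of type A. If $i\notin P'$, then $\mathbb E\,y_ih(i)=0$. If $i\in P'$ and its bucket contains $a$ points of $P'$, symmetry and Khintchine's inequality show that the conditional mean of $y_ih(i)$ is at least $1/\sqrt{2a}$. Since $\mathbb Ea\le1+|P'|/d'\le4R$, Jensen's inequality gives

$$\mathbb E\,y_ih(i)\ge1/\sqrt{8R}\ge9\gamma .$$

If $\hat D(P')\ge1/3$, the empirical edge thus has mean at least $3\gamma$. Being at most $1$, it reaches $2\gamma$ with probability at least $\gamma$. In this case some candidate of type A passes, except with probability $e^{-L}$.

Let $r$ be the number of distinct hard points in the sample that lie outside $P$. Let $Y$ be the number of validation entries that are hard and lie outside $P'$. One of these $r$ points that occurs $a$ times contributes $a$ to $Y$ with probability $2^{-a}$, and contributes $0$ otherwise. The contributions are independent, so $\mathbb Ee^{Y/2}\le2^r$. If $r\le s/40$, then

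$$\Pr[Y\ge s/12]\le2^{s/40}e^{-s/24}\le e^{-s/50}.$$

The validation part has at least $s/4$ entries, except with probability $e^{-s/8}$. If it does and $Y<s/12$, then $\hat D$ gives mass at least $1/3$ either to $P'$ or to the easy points.

Take a union bound over at most $Q_0$ calls, and include the event that batch indices collide. For large $C$, with probability at least $0.98$ the following both hold:

- the weak learner never falls back on the target;
- each of the first $R'$ answers of type C comes from a sample with more than $s/40$ distinct hard points outside the current $P$.

**Few answers are of type C.** Let $E$ be the event that the weak learner never falls back on the target and gives fewer than $R$ answers of type C. If $Q<RW$, there are fewer than $R$ calls, and $\Pr[E]\ge0.98$.

Otherwise $Q$ is below the second term in (5). Regard the booster and the weak learner together as one quantum algorithm that queries the signs $y_ih(i)$ of the type B hypotheses. The labels and the objects of types A and C are independent of these signs and of the hard set, so they serve as internal randomness. An evaluation takes at most one query, and a call takes at most $Ls\le LW$ queries. There are thus at most $LQ$ queries in total.

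Let this algorithm output the union of the samples that led to the first $R'$ answers of type C, or the empty set if there are fewer. The output has at most $k$ points. If $R'$ such answers occur and the two statements above hold, it contains at least $R's/40=k/40$ hard points. By Lemma 7 and (5), this has probability at most $e^{-k/140}\le0.01$. In both cases,

$$\Pr[E]\ge0.97.\tag{6}$$

**The error of the output.** Regard the combined algorithm instead as making at most $2Q$ queries to whole rows of the table. Let it output the final rule and the descriptions of the returned hypotheses, each as a function of a row. This output determines whether $E$ holds.

Choose $i$ uniformly, and replace row $i$ by an independent copy. By the hybrid argument [24], for every table the output distribution changes by at most $4Q/\sqrt m\le0.01p$ in total variation, on average over $i$. Up to this error, we may evaluate the output on a row that is independent of it.

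Suppose that this row is hard and that $E$ holds. The values of the hypotheses of types A and B are independent of the label and of the values of type C. The latter are at most $R$ independent votes of bias $\beta$. Given either label, their law has $\chi^2$-divergence at most $(1+\beta^2)^R-1$ from the uniform law. Any prediction therefore has correlation at most $\sqrt{(1+\beta^2)^R-1}<0.1$ with the label, and errs with probability at least $0.45$.

Let $e$ be the fraction of $S$ that is both hard and misclassified. By (6),

$$\mathbb Ee\ge0.97\cdot0.45\,p-0.01p>0.42p .$$

On the other hand, $e\le\epsilon=0.05p$ when the booster succeeds. When it fails, $e$ is at most the fraction of hard points, whose mean absolute deviation from $p$ is at most $1/\sqrt m\le0.01p$. Hence

$$\mathbb Ee\le0.05p+p/3+0.01p<0.40p .$$

This contradiction rules out (5) and proves the theorem. ∎
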